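# SYMMETRY BREAKING OF LEAST FAVORABLE DISTRIBUTIONS IN ε-CONTAMINATED NORMAL SCALE MIXTURES

Claude

*Autonomous unpublished manuscript*

A location vector in $\mathbb R^m$ is estimated under errors with density $(1-\varepsilon)h+\varepsilon g$. Here $h$ is a known scale mixture of spherical normal densities with finite mean precision, and $g$ is known only to be invariant under a group of orthogonal matrices, such as $\{\pm\mathrm{Id}\}$. We ask whether the least informative spherical density $f_0$ still maximizes the trace of the inverse Fisher information matrix. For a fixed mixing distribution and large $m$, the answer is governed by the least dimension $d$ of a nonzero invariant subspace: (i) if $d=1$, it does so exactly when $1-\varepsilon$ is at least a critical value, asymptotic to an explicit multiple of $1/m$; (ii) if $d=2$, the critical value is $e^{-(2+o(1))m}$; and (iii) if $d\ge3$, it does so for every $\varepsilon$. In each dimension $m\ge2$, $f_0$ is the maximizer for all sufficiently small $\varepsilon$.

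*Key words and phrases.* Robust estimation, multivariate location, Fisher information, central symmetry, symmetry breaking.

**1. Introduction and summary.** Huber's (1964) minimax variance theory was extended to location vectors by Huber (1977), Collins (1982) and Collins and Wiens (1985). In the $\varepsilon$-contamination model the error density on $\mathbb R^m$ is

$$f=(1-\varepsilon)h+\varepsilon g, \tag{1.1}$$

with $h$ known and spherically symmetric. These papers take $g$ to be spherical too, at least in a central region. The information matrix $I(f)$ is then scalar, and the least informative density $f_0$ solves a convex problem in one variable. Collins and Wiens found that for Student's $t$ with $k$ degrees of freedom and $m\ge k+4$, the solution is simply $f_0=(1-\varepsilon)h$. The worst spherical outliers are then no worse than missing observations.

Collins and Wiens describe the restriction on $g$ as severe, but needed to remove bias. Much less symmetry will remove it. It is enough that $g$ be invariant under a closed group $\Gamma$ of orthogonal matrices which fixes no nonzero vector; for example, $g(-x)=g(x)$. How much symmetry is needed for $f_0$ to remain the worst case?

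Our criterion is the total asymptotic variance of an efficient estimator,

$$V(f)=\operatorname{tr}I(f)^{-1}. \tag{1.2}$$

Let $V_\Gamma$ be its supremum over the $\Gamma$-invariant densities (1.1), and call a density attaining it *least favorable*. Averaging $f$ over rotations lowers $\operatorname{tr}I(f)$, but it also equalizes the eigenvalues, and these two effects move (1.2) in opposite directions. So the usual convexity argument is not available.

We take $h$ to be a normal scale mixture, scaled to have mean precision one. Let $h_1$ be its univariate marginal, put $a=4h_1(0)^2$, and let $d$ be the least dimension of a nonzero $\Gamma$-invariant subspace. For a fixed mixing distribution and large $m$, we prove that $f_0$ is least favorable for every $\varepsilon$ if $d\ge3$. If $d\le2$, it is least favorable exactly when $\varepsilon\le\varepsilon^*$, where

$$\frac1{1-\varepsilon^*}=am+O(1)\quad(d=1),\qquad \log\frac1{1-\varepsilon^*}\sim2m\quad(d=2). \tag{1.3}$$

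In particular, under central symmetry alone,

$$V_\Gamma=\bigl(1+O(1/m)\bigr)\max\Bigl\{\frac m{1-\varepsilon},\ \frac1{a(1-\varepsilon)^2}\Bigr\} \tag{1.4}$$

uniformly in $\varepsilon$. The second entry is the maximal asymptotic variance of a single univariate median. All three cases come from a theorem that assumes no symmetry of $g$: in high dimensions, any density other than $f_0$ which is at least as unfavorable has nearly all of its total variance in one plane.

Recent work on symmetric noise in high dimensions gives finite-sample rates rather than least favorable distributions. Novikov, Steurer and Tiegel (2023) treat location with elliptical or coordinatewise symmetric noise. For regression with $m$ coefficients and independent symmetric errors, d'Orsi, Novikov and Steurer (2021) obtain the optimal order $m/[n(1-\varepsilon)^2]$. By (1.4), when whole vectors are contaminated and $n\to\infty$ first, the factor $(1-\varepsilon)^{-2}$ does not multiply the dimension.

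Section 2 contains the general results. Section 3 applies them to particular groups and to Student and normal errors. Section 4 treats a fixed dimension.

**2. The general theory.** Throughout, $m\ge2$, $0<\varepsilon<1$, and $h$ satisfies:

- (H.1) $h=h_m$ is the density of $X=\tau^{-1/2}Z$, where $Z$ is standard normal in $\mathbb R^m$ and $\tau>0$ is independent of $Z$;
- (H.2) $E\tau=1$.

Any finite value of $E\tau$ can be reduced to 1 by rescaling. The $j$-dimensional marginals of $h$ are $h_j$, and $a=(2/\pi)(E\sqrt\tau)^2$. We regard radial functions also as functions of $r=|x|$. Then $h$ is analytic and strictly decreasing for $r>0$. Its score is $\zeta(x)=-\nabla h/h=xE(\tau\mid X=x)$, so that $\int|\zeta|^2h\le E(\tau^2|X|^2)=m$.

Let $\mathcal F$ be the class of functions (1.1) with $g\ge0$, $\int g\le1$ and finite information, that is, with $\sqrt f$ in the Sobolev space $H^1(\mathbb R^m)$. Let $\mathcal F_\Gamma$ consist of its $\Gamma$-invariant members, so that $V_\Gamma=\sup_{\mathcal F_\Gamma}V$. Allowing substochastic $g$ does not change this supremum. Indeed, restoring the missing mass as a normal component of variance $\sigma^2$ adds at most $\sigma^{-2}\mathrm{Id}$ to $I(f)$.

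**REMARK 2.1.** The number $V_\Gamma$ is the minimax total asymptotic variance among regular estimators. The lower bound is the convolution theorem. Attainment is the classical phenomenon of adaptation (Stone, 1975; Bickel, 1982). We do not use it below, and only recall a construction in the manner of Newey (1988).

From each member of a countable uniformly dense subset of $C_c^\infty$ subtract its average over $\Gamma$, and let $\chi$ be the vector of the first $N$ resulting functions. For proper $f\in\mathcal F_\Gamma$, put $M=E_f(\partial\chi/\partial x)$ and $P=M^T(E_f\chi\chi^T+N^{-1}\mathrm{Id})^{-1}$. Then $P\chi$ is the ridge regression of $-\nabla f/f$ on $\chi$. It converges to this score in $L^2(f)$, because the score averages to zero over $\Gamma$. Start from the $\sqrt n$-consistent minimizer of $\sum(1+|X_i-\theta|^2)^{1/2}$, estimate $P$ from the residuals, and take one Newton step with $P\chi$. If $N$ grows slowly enough, the limiting covariance is $I(f)^{-1}$ at each $f$. We make no claim that one fixed score function attains $V_\Gamma$.

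It is convenient to put $L=(1-\varepsilon)^{-1}$, $\phi=\sqrt h$ and $u=\sqrt{Lf}$. Then $u$ ranges over the closed convex set

$$\mathcal U=\Bigl\{u\in H^1(\mathbb R^m):u\ge\phi,\ \int u^2\le L\Bigr\}.$$

For positive definite $A$, define

$$K(u)=4\int\nabla u\,\nabla u^T=LI(f),\qquad T(u)=\operatorname{tr}K(u)^{-1}=V(f)/L,\qquad \mathcal E_A(u)=\operatorname{tr}AK(u).$$

The matrix $K(u)$ is positive definite, since a nonzero $L^2$ function cannot be constant in any direction. The functional $\mathcal E_A$ is strictly convex and lower semicontinuous under $L^2$ convergence. Its minimizing sequences in $\mathcal U$ are bounded in $H^1$, so it has a unique minimizer there.

Let $u_0$ be the minimizer for $A=\mathrm{Id}$. By uniqueness it is radial, so $f_0=u_0^2/L$ is the least informative spherical density. Write $K(u_0)=\kappa\,\mathrm{Id}$, where $\kappa=\kappa_m(L)$. Since $\phi\in\mathcal U$, we have $\kappa\le1$.

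We use four known results. For the first three see Ziemer (1989) and Lieb and Loss (2001).

- (S.1) If $w\in H^1$, then $\nabla w=0$ a.e. on the inverse image of any null set. If $\Theta$ is Lipschitz and $\Theta(0)=0$, then $\nabla(\Theta\circ w)=\Theta'(w)\nabla w$ a.e.
- (S.2) (Pólya–Szegő) The symmetric decreasing rearrangement $w^*$ of a nonnegative $w\in H^1$ satisfies $\operatorname{tr}K(w^*)\le\operatorname{tr}K(w)$.
- (S.3) (Hardy) If $w\in H^1(\mathbb R^j)$ and $j\ge3$, then $4\int|\nabla w|^2\ge(j-2)^2\int w^2/|x|^2$.
- (S.4) (Kober, 1958) For positive $b_1,\dots,b_m$, we have $(m-1)\sum b_i^2+m(\prod b_i)^{2/m}\ge(\sum b_i)^2$.

Applying (S.2) after a volume-preserving linear map which makes $K(w)$ scalar gives

$$\det K(w)\ge\det K(w^*). \tag{2.1}$$

This is the quadratic case of the affine Pólya–Szegő inequality (Lutwak, Yang and Zhang, 2002). To pass from the determinant to $T$, we shall apply it only to those levels of a function at which it departs from $\phi$. For a relatively closed set $\mathcal C\subset(0,\infty)$, define

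$$\delta(\mathcal C)=\int_{|x|\notin\mathcal C}|\zeta|^2h,\qquad \phi_{\mathcal C}(x)=\inf\{\phi(r):r\in\mathcal C,\ r\le|x|\},$$

where $\inf\emptyset=\infty$.

**LEMMA 1.** *Let $u\in\mathcal U$, $u\ne u_0$, and $A=K(u)^{-2}$. Suppose that there are $\mathcal C$ and $v\in\mathcal U$ such that $\delta(\mathcal C)<\kappa$, $v\le\phi_{\mathcal C}$ and $\mathcal E_A(v)\le\mathcal E_A(u)$. Then $T(u)<T(u_0)$.*

**PROOF.** Both $\phi$ and $\phi_{\mathcal C}$ are radial and nonincreasing. Hence $\phi\le v^*\le\phi_{\mathcal C}$ and $v^*\in\mathcal U$. Put $S=\phi(\mathcal C)$, and let $\Theta(t)$ be the Lebesgue measure of $[0,t]\setminus S$.

Let $w$ be either $v$ or $v^*$. On $\{|x|\in\mathcal C\}$ we have $w=\phi\in S$ and $\nabla w=\nabla\phi$ a.e. If $|x|$ lies in a component $(r_1,r_2)$ of the complement of $\mathcal C$, then $w(x)\in S$ is possible only when $w(x)=\phi(r_1)$, and $\nabla w=0$ a.e. on that level set. By (S.1),

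$$K(w)=p\,\mathrm{Id}+K(\Theta\circ w),\qquad\text{where } mp=\int_{|x|\in\mathcal C}|\zeta|^2h .$$

Put $q=(\kappa-p)_+$. The matrix $K(v^*)$ is scalar and at least $\kappa\,\mathrm{Id}$, and $(\Theta\circ v)^*=\Theta\circ v^*$. So (2.1) gives $\det K(\Theta\circ v)\ge q^m$. Also $m\kappa\le\operatorname{tr}K(\phi)=mp+\delta(\mathcal C)$. Therefore $mq\le\delta(\mathcal C)<\kappa\le p+q$, and so $p>(m-1)q$.

Let $B=K(u)^{-1}$, so that $T(u)=\operatorname{tr}B=\mathcal E_A(u)$. The arithmetic-geometric mean inequality, (S.4) and the Cauchy–Schwarz inequality give in turn

$$\begin{aligned}
T(u)\ge\mathcal E_A(v)&\ge p\operatorname{tr}B^2+mq(\det B)^{2/m}\\
&\ge[p-(m-1)q]\operatorname{tr}B^2+q(\operatorname{tr}B)^2\\
&\ge\frac{p+q}m(\operatorname{tr}B)^2\ge\frac\kappa mT(u)^2 .
\end{aligned}$$

Thus $T(u)\le m/\kappa=T(u_0)$. Equality would force $B$ to be scalar. Then $K(u)=\kappa\,\mathrm{Id}$ and $u=u_0$. $\square$

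To produce $v$ we truncate $u$. For $\beta>m/2$, let $\mathcal B$ be the class of functions $\ell(x)=c_0+c_1|x|^{-\beta}$, with $c_0\ge0$ and $c_1>0$, which satisfy $\ell\ge\phi$. Put

$$\bar u=\inf\mathcal B,\qquad\mathcal C_\beta=\{r>0:\bar u(r)=\phi(r)\}.$$

The condition on $A$ in the next lemma is familiar from shrinkage estimation (Bock, 1975), as is the role of superharmonic square roots (Stein, 1981).

**LEMMA 2.** (i) *The set $\mathcal C_\beta$ is relatively closed, $\bar u\le\phi_{\mathcal C_\beta}$, and $\|\bar u\|_2\le\beta/(\beta-m/2)$.*

(ii) *If $\operatorname{tr}A\ge(\beta+2)\|A\|$ and $u\in\mathcal U$, then $u\wedge\bar u\in\mathcal U$ and $\mathcal E_A(u\wedge\bar u)\le\mathcal E_A(u)$.*

**PROOF.** (i) For each $r>0$, the function $\ell(x)=\phi(r)+|x|^{-\beta}\int_0^rs^\beta|\phi'(s)|\,ds$ majorizes $\phi$, and

$$\ell(r)=\beta\int_0^1\phi(rs)s^{\beta-1}\,ds .$$

This is finite by the Cauchy–Schwarz inequality, so $\ell\in\mathcal B$. Minkowski's inequality gives $\|\bar u\|_2\le\beta\int_0^1s^{\beta-1-m/2}ds$. Finally, $\bar u$ is a finite, concave, nondecreasing function of $r^{-\beta}$. It is therefore continuous and nonincreasing in $r$, which gives the other two assertions.

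(ii) For $\ell\in\mathcal B$ and $x\ne0$,

$$\operatorname{div}(A\nabla\ell)=c_1\beta|x|^{-\beta-2}\bigl[(\beta+2)x^TAx/|x|^2-\operatorname{tr}A\bigr]\le0 .$$

If $u\in C_c^\infty$, then $w=(u-\ell)_+$ is Lipschitz, with compact support not containing 0. Integration by parts gives

$$\mathcal E_A(u)-\mathcal E_A(u\wedge\ell)=\mathcal E_A(w)-8\int w\operatorname{div}(A\nabla\ell)\ge0 .$$

By density and lower semicontinuity, $\mathcal E_A(u\wedge\ell)\le\mathcal E_A(u)$ for every $u\in H^1$. By Lindelöf's theorem, $\bar u$ is the infimum of a sequence from $\mathcal B$. Truncate by its members successively, and use lower semicontinuity again. $\square$

The set $\mathcal C_\beta$ need not be an interval. Its gaps, however, carry almost no information, whatever the mixing distribution.

**LEMMA 3.** *There are absolute constants $C,c>0$ such that $\delta(\mathcal C_{3m/4})\le Ce^{-cm}$.*

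**PROOF.** We may assume $m\ge3$. Put $\beta=3m/4$, $Y=\tau|X|^2$ and $t=Y/\beta$. Then $Y$ is $\chi^2_m$ and is independent of $\tau$. Let $E_r$ denote expectation given $|X|=r$. With $z=(s/r)^{-\beta}$, Bayes' formula gives

$$h(s)/h(r)=E_rG(z),\qquad G(z)=\exp\{\beta t(1-z^{-2/\beta})/2\}.$$

We claim that for all $z>0$,

$$G(z)\le1+t(z-1)+\gamma(t)(z-1)^2,\qquad
\gamma(t)=\begin{cases}(t-1)_+,&t\le2,\\ 8[(2/t)e^{t/2-1}]^\beta,&t>2.\end{cases} \tag{2.2}$$

Note first that $G(z)\le z^t$. For $t\le1$ the claim then follows from concavity, and for $1\le t\le2$ from $z^t\le(2-t)z+(t-1)z^2$. For $t>2$, maximizing over $z$ gives

$$G''(z)\le t^2G(z)z^{-2-4/\beta}\le4e^{-2}(1+2/\beta)^{\beta+2}[(2/t)e^{t/2-1}]^\beta\le2\gamma(t).$$

Since $G(1)=1$ and $G'(1)=t$, Taylor's formula completes the proof of (2.2).

Put $\alpha=E_rt/2$. If $E_r\gamma(t)\le\alpha^2$, then $0<h(s)/h(r)\le[1+\alpha(z-1)]^2$ for all $z>0$. The bracket cannot vanish, so $\alpha\le1$. Thus $\phi(r)(1-\alpha+\alpha z)$ is a member of $\mathcal B$ which touches $\phi$ at $r$. We have shown that

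$$E_r\gamma(t)\le(E_rt/2)^2\quad\text{implies}\quad r\in\mathcal C_\beta. \tag{2.3}$$

Now $\alpha^2\ge E_r(2t/3-4/9)$, and

$$\gamma(t)-\tfrac23t+\tfrac49\le-\tfrac1{18}+W,\qquad\text{where } W=(\gamma(t)+\tfrac12)\,1\{t\notin[1,\tfrac32]\}.$$

Hence $r\notin\mathcal C_\beta$ implies $18E_rW>1$. Since $|\zeta(X)|^2\le|X|^{-2}E(Y^2\mid X)$ and $|X|^{-2}=\tau/Y$, (H.2) yields

$$\delta(\mathcal C_\beta)\le E\bigl(|X|^{-2}Y^2;\ |X|\notin\mathcal C_\beta\bigr)\le72m^2E(W/Y)+E(Y;\ Y>2m).$$

The right side does not involve $\tau$. The event $t\notin[1,\frac32]$ is the event $Y\notin[\frac34m,\frac98m]$. So chi-squared tail bounds make every contribution exponentially small, except possibly that of $\gamma(t)$ on $\{t>2\}$, where $Y>1$. If $\eta$ is the density of $t$, then

$$\gamma(t)\eta(t)=8\eta(2)(2/t)^{m/4+1},\qquad t>2.$$

This integrates to $64\eta(2)/m$, which is exponentially small by Stirling's formula. $\square$

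These lemmas will dispose of densities whose information is not too small in any direction. The next one shows that a loss of information in one direction forces a gain in almost all the others.

**LEMMA 4.** *For $u\in\mathcal U$, the eigenvalues $\mu_1\le\dots\le\mu_m$ of $K(u)$ satisfy:*

- (i) $\mu_1\ge a/L$;
- (ii) $\mu_1\mu_2\ge\kappa_2(L)^2$;
- (iii) $\mu_1+\dots+\mu_j\ge j-2$ *for* $3\le j\le m$;
- (iv) $\mu_1\mu_{j+1}\ge(2/\pi)(1-2/j)^2$ *for* $3\le j<m$;
- (v) *if $\mu_1\le0.9$, then $\mu_{j+1}\ge1.0005$ for $10^4\le j<m$.*

**PROOF.** Choose coordinates in which $K(u)=\operatorname{diag}(\mu_i)$, and write $x=(x_1,x')$.

For (ii), put $w=(\int u^2\,dx_3\cdots dx_m)^{1/2}$. Both $w$ and $w^*$ belong to the two-dimensional version of $\mathcal U$. By the Cauchy–Schwarz inequality $K(w)\le\operatorname{diag}(\mu_1,\mu_2)$, and (2.1) gives the result.

For (iii), apply (S.3) in the variables $y=(x_1,\dots,x_j)$, and use $u^2\ge h$ and $\int h/|y|^2=1/(j-2)$.

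On almost every line parallel to the first axis, $u^2$ is absolutely continuous, vanishes at infinity and dominates $h$. Hence $\int|\partial_1u^2|\,dx_1\ge2h(0,x')$. For any weight $\omega(x')\ge0$, the Cauchy–Schwarz inequality gives

$$\mu_1\int\omega^2u^2\ge\Bigl(2\int\omega(x')h(0,x')\,dx'\Bigr)^2. \tag{2.4}$$

The choice $\omega=1$ proves (i). Now take $\omega=\sqrt{j-2}\,/|(x_2,\dots,x_{j+1})|$ and put $\Omega=\int\omega^2u^2$. By (S.3),

$$\mu_{j+1}\ge(1-2/j)\,\Omega. \tag{2.5}$$

By (H.2) and Jensen's inequality,

$$\int\omega h(0,x')\,dx'=\sqrt{(j-2)/2\pi}\ E\chi_j^{-1}\ge\sqrt{(1-2/j)/2\pi}.$$

So (2.4) and (2.5) give (iv).

For (v), let $\psi(x)=\omega\psi_k(\omega x_1)$, where $\psi_k(s)=\max(-k,\min(k,s))$ is Huber's function. Expanding $\int(2\partial_1u+\psi u)^2\ge0$ and integrating by parts in $x_1$ gives $\mu_1\ge\int(2\partial_1\psi-\psi^2)u^2$. Thus

$$\mu_1+k^2\Omega\ge\int\omega^2(2+k^2-\omega^2x_1^2)\,1\{\omega|x_1|\le k\}\,u^2 .$$

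The integrand is nonnegative, so we may replace $u^2$ by $h$. For $s\ge0$ we have $(2+k^2-s)1\{s\le k^2\}\ge(2+k^2)(1-s/k^2)$. Also $\int\omega^2h=1$ and $\int\omega^4x_1^2h=(j-2)/(j-4)$. Taking $k=10$, we obtain

$$100\,\Omega\ge102-1.02\,\frac{j-2}{j-4}-0.9 .$$

Together with (2.5), this gives (v). $\square$

Applying (iii) to $u_0$ shows that

$$1-2/m\le\kappa\le1,\qquad\text{and hence}\qquad m\le T(u_0)\le m+3\ \text{ for } m\ge6. \tag{2.6}$$

We can now describe every density which is as unfavorable as $f_0$.

**THEOREM 5.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, let $h$ satisfy* (H.1) *and* (H.2), *and let $0<\varepsilon<1$. If $f\in\mathcal F$, $f\ne f_0$ and $V(f)\ge V(f_0)$, then the eigenvalues of $I(f)/(1-\varepsilon)$ satisfy*

$$\mu_1<\frac2{m-7}\qquad\text{and}\qquad\sum_{i\ge3}\frac1{\mu_i}\le7. \tag{2.7}$$

*In particular, the two largest eigenvalues of $I(f)^{-1}$ make up at least a fraction $1-7/m$ of $V(f)$.*

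**PROOF.** We have $T(u)\ge T(u_0)\ge m$. Each requirement below that $m$ be large is independent of $h$ and $\varepsilon$.

Suppose that $\mu_1\ge0.9$. Then $A=K(u)^{-2}$ satisfies $\operatorname{tr}A\ge T(u)^2/m\ge m$ and $\|A\|\le1/0.81$. So Lemma 2(ii) applies with $\beta=3m/4$ once $m\ge34$. By Lemma 3 and (2.6), $\delta(\mathcal C_\beta)<\kappa$ for large $m$. Lemma 1, with $v=u\wedge\bar u$, gives the contradiction $T(u)<T(u_0)$.

Suppose that $0.5\le\mu_1\le0.9$. Lemma 4(v) gives $T(u)\le2\cdot10^4+m/1.0005$, which is less than $m$ for large $m$.

Thus $\mu_1<0.5$. By Lemma 4(iii) and (iv),

$$\mu_3\ge\frac13,\qquad\sum_{i\ge4}\frac1{\mu_i}\le s_m\mu_1,\qquad\text{where } s_m=\frac\pi2\sum_{j=3}^{m-1}\Bigl(1-\frac2j\Bigr)^{-2}=\frac{\pi m}2+O(\log m). \tag{2.8}$$

For large $m$ it follows that $m\le2/\mu_1+3+1.6m\mu_1$. The right side is convex in $\mu_1$. When $m>35$, it is less than $m$ at both $\mu_1=2/(m-7)$ and $\mu_1=1/2$. Hence $\mu_1<2/(m-7)$, and (2.8) gives $\sum_{i\ge3}1/\mu_i\le3+3.2m/(m-7)\le7$. $\square$

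It remains to find how much variance can be placed on a line or in a plane.

**LEMMA 6.** (i) *For a fixed distribution of $\tau$, $\kappa_2(L)\ge(4-o(1))/\log L$ as $L\to\infty$.*

(ii) *Let $d<m$, and write $x=(z,y)\in\mathbb R^d\times\mathbb R^{m-d}$. The supremum of $T(u)$ over those $u\in\mathcal U$ which depend only on $|z|$ and $|y|$ is at least $(L-5)/a$ if $d=1$. If $d=2$, it is at least $(\frac12-o(1))\log L$ as $L\to\infty$, uniformly in $m$.*

**PROOF.** (i) Let $w$ be the radial minimizer in two dimensions. Put $r_1=1/\log L$, so that $w(r_1)^2\ge h_2(r_1)\to1/2\pi$. Since $\int w^2\le L$, there is $r_2\in[\sqrt L\log L,\,2\sqrt L\log L]$ with $w(r_2)\le1/\log L$. By the Cauchy–Schwarz inequality,

$$2\kappa_2\ge8\pi\int_{r_1}^{r_2}w'(r)^2r\,dr\ge\frac{8\pi[w(r_1)-w(r_2)]^2}{\log(r_2/r_1)}\ge\frac{8-o(1)}{\log L}.$$

(ii) Let $K_z$ be the block of $K(u)$ belonging to $z$, so that $T(u)\ge d^2/\operatorname{tr}K_z$. Suppose first that $\tau$ is bounded, which ensures that the functions constructed below are in $H^1$.

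For $d=1$, put $k=\sqrt a/(L-1)$ and

$$u^2=\max\{h(z,y),\ h(0,y)e^{-k|z|}\}.$$

Since $\int h(0,y)\,dy=\sqrt a/2$, we have $\int u^2\le1+\sqrt a/k=L$. For fixed $y$, $h$ is a Laplace transform in $z^2$. So $\Lambda(z^2)=\log[h(0,y)/h(z,y)]$ is concave in $z^2$, with $\Lambda(0)=0$. Where $u^2=h$ we have $\Lambda(z^2)\le k|z|$, and therefore $|\partial_z\log h|\le2\Lambda(z^2)/|z|\le2k$. Hence

$$K_z\le k\sqrt a+4k^2=a(L+3)/(L-1)^2,$$

which gives $T(u)\ge(L-5)/a$.

For $d=2$ and $L\ge2$, put $r_1=\log L$ and $r_2=\sqrt L$. Let $\xi(r)$ equal 1 for $r\le r_1$, equal 0 for $r\ge r_2$, and be linear in $\log r$ in between. Take $u=\max\{\phi(z,y),\ \phi(0,y)\xi(|z|)\}$. Since $\int h(0,y)\,dy=1/2\pi$, we have $\int u^2\le1+L/2\le L$. On $\{|z|\le r_1\}$, $u$ does not depend on $z$. With $X_z$ denoting the first two coordinates of $X$,

$$\operatorname{tr}K_z\le\frac4{\log(r_2/r_1)}+E(\tau^2|X_z|^2;\ |X_z|>r_1)\le\frac4{\log(r_2/r_1)}+\frac8{r_1^2}=\frac{8+o(1)}{\log L}.$$

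If $\tau$ is unbounded, apply these constructions, with the same $k$ and $\xi$, to the part of $h$ contributed by $\{\tau\le t\}$. Then add the rest of $h$ to $u^2$. The bound on the mass still holds. Since information is subadditive, the bound on $\operatorname{tr}K_z$ increases by at most $dE(\tau;\tau>t)$. Let $t\to\infty$. $\square$

We come to the main result.

**THEOREM 7.** *Assume* (H.1) *and* (H.2). *Let $\Gamma$ be a closed group of orthogonal $m\times m$ matrices fixing no nonzero vector, and let $d$ be the least dimension of a nonzero $\Gamma$-invariant subspace.*

(A) *If $d\ge3$ and $m\ge m_0$, then $f_0$ is the unique least favorable density in $\mathcal F_\Gamma$ for every $\varepsilon\in(0,1)$.*

(B) *Fix the distribution of $\tau$. If $d\le2$ and $m$ is sufficiently large, there is $\varepsilon^*\in(0,1)$ such that $f_0$ is least favorable in $\mathcal F_\Gamma$ if and only if $\varepsilon\le\varepsilon^*$. As $m\to\infty$, $\varepsilon^*$ satisfies* (1.3), *uniformly in $\Gamma$.*

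(C) *Fix the distribution of $\tau$. As $m\to\infty$, uniformly in $\varepsilon$ and $\Gamma$,*

$$(1-\varepsilon)V_\Gamma=\begin{cases}\max\{m,\ L/a\}+O(1),&d=1,\\ (1+o(1))\max\{m,\ \tfrac12\log L\},&d=2,\\ m+O(1),&d\ge3.\end{cases}$$

**PROOF.** Let $m\ge m_0$. Call $u\in\mathcal U$ a *competitor* if it is $\Gamma$-invariant, $u\ne u_0$ and $T(u)\ge T(u_0)$. The eigenspaces of $K(u)$ are then $\Gamma$-invariant, so $\mu_1=\dots=\mu_d$.

If $d\ge3$, a competitor would have $\mu_1=\mu_3\ge1/3$, contrary to (2.7). This proves (A) and, by (2.6), the last line of (C).

Now let $d\le2$. If there is a competitor, Lemma 4(i) and (2.7) give

$$a/L\le\mu_1<2/(m-7). \tag{2.9}$$

Thus $L\to\infty$ with $m$, and Lemma 6(i) applies. If $d=2$, then $\mu_1=\mu_2\ge\kappa_2$, so that

$$T(u)\le2/\kappa_2+7\le(\tfrac12+o(1))\log L. \tag{2.10}$$

If $d=1$, use $1/\mu_3\le1/\mu_2\le\mu_1\kappa_2^{-2}$ and (2.8) to get

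$$T(u)\le1/\mu_1+(2\kappa_2^{-2}+s_m)\mu_1 .$$

By convexity, the right side is at most the larger of its values at the two ends of (2.9). At the upper end it is at most $m/2+o(L)$. If $T(u)$ is bounded by this, then $T(u)\ge m$ implies $T(u)=o(L)$. So in either case

$$T(u)\le L/a+as_m/L+o(1)=L/a+O(1), \tag{2.11}$$

where the last step uses (2.9).

Conversely, apply Lemma 6(ii) to an invariant subspace of dimension $d$ and its orthogonal complement. Functions of $|z|$ and $|y|$ are $\Gamma$-invariant. So (2.10) and (2.11) have matching lower bounds, and with (2.6) this proves (C). It also proves (1.3), once $\varepsilon^*$ is known to exist.

For large $m$, (2.9) excludes competitors when $L\le10$. Apply Lemma 2 with $A=\mathrm{Id}$ and $\beta=3m/4$. The uniqueness of $u_0$ gives

$$u_0\le\bar u,\qquad\text{and hence}\qquad\int u_0^2\le9. \tag{2.12}$$

Thus $u_0$ is the same function for all $L\ge9$, while $\mathcal U$ increases with $L$. The values of $L$ at which $f_0$ is not least favorable therefore form a half-line, which is nonempty by Lemma 6(ii). This half-line is open: if $T(u)>T(u_0)$, the same is true of $(1-s)u+s\phi$ for small $s>0$, and this function has squared norm less than $L$. This proves (B). $\square$

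**REMARK 2.2.** The proof gives a very large $m_0$, and we do not know whether (A) holds in all dimensions. An explicit criterion for normal errors in moderate dimensions is given in Example 3.4.

**3. Examples.** We first illustrate the three values of $d$, and then consider particular densities $h$.

**EXAMPLE 3.1.** Central symmetry has $d=1$. So does invariance under all $2^m$ sign changes of the coordinates. If the observations are complex vectors, then invariance under multiplication by $i$, or by all unit scalars, gives $d=2$.

Suppose instead that an observation consists of $m/3$ points in space, and that $g$ is unchanged when a rotation of the regular tetrahedron is applied to all of them at once. Then $d=3$. For $m\ge m_0$ and every $\varepsilon$, this group of order 12 has exactly the same least favorable density as the full orthogonal group.

**EXAMPLE 3.2.** Let $\tau=\chi^2_k/k$, so that $h(x)\propto(1+|x|^2/k)^{-(m+k)/2}$ is Student's density. Its information matrix is $\frac{m+k}{m+k+2}\mathrm{Id}$. Collins and Wiens (1985, Example 3.5) show that $f_0=(1-\varepsilon)h$ for all $\varepsilon$ when $m\ge k+4$. For fixed $k$ and large $m$, Theorem 7 therefore gives the exact value

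$$V_\Gamma=\frac{m(m+k+2)}{(1-\varepsilon)(m+k)}. \tag{3.1}$$

This holds for every $\varepsilon$ if $d\ge3$, and precisely for $\varepsilon\le\varepsilon^*$ if $d\le2$. It is the total variance of maximum likelihood applied to the uncontaminated observations alone.

For the Cauchy density, $a=4/\pi^2$. So centrally symmetric outliers cost no more than missing observations until the proportion of good data falls to about $\pi^2/(4m)$.

**EXAMPLE 3.3.** Let $h$ be normal and $d=1$, so that $a=2/\pi$. Here the bounded term in (1.3) can be identified:

$$\frac1{1-\varepsilon^*}=\frac{2m}\pi-1+o(1). \tag{3.2}$$

By (2.12), $u_0=\phi$ on $\{|x|\in\mathcal C_{3m/4}\}$. Lemma 3 then gives $m\kappa\ge m-Ce^{-cm}$, so that $T(u_0)=m+o(1)$. When $L=2m/\pi+O(1)$, (2.11) shows that any competitor has

$$T(u)\le\tfrac\pi2(L+1)+o(1). \tag{3.3}$$

Now let $f_1$ be the product of Huber's (1964) univariate least informative density, along an invariant line, with the standard normal density on the orthogonal complement. Huber's constant $k$ and the number $\kappa_1=\kappa_1(L)$ are given by

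$$L=2\Phi(k)-1+2\Phi'(k)/k,\qquad\kappa_1=2\Phi(k)-1, \tag{3.4}$$

where $\Phi$ is the standard normal distribution function. Expansion at $k=0$ gives $1/\kappa_1=\pi L/2+O(1/L)$. For $f_1$ we have $K=\operatorname{diag}(\kappa_1,L,\dots,L)$, so that $T=1/\kappa_1+(m-1)/L$. This attains the right side of (3.3), and (3.2) follows.

The change at $\varepsilon^*$ is abrupt. The density $f_0$ divides its total variance equally among the $m$ axes, whereas $f_1$ puts all but a fraction $O(1/m)$ on one axis.

**EXAMPLE 3.4.** Let $h$ be normal and let $\kappa_1$ be given by (3.4). Put $\beta=m\kappa_1^2-2$. We show that $f_0$ is the unique maximizer of $V$ over all of $\mathcal F$ whenever $\beta>m/2$ and

$$m\,P(\chi^2_{m+2}>2\beta)<1-2/m. \tag{3.5}$$

Passing to a univariate marginal gives $\mu_1\ge\kappa_1$. So if $T(u)\ge m$, then $A=K(u)^{-2}$ satisfies the condition of Lemma 2(ii). For $t\le2$, the proof of (2.3) is valid for any $\beta$. Here $t=r^2/\beta$ is not random given $|X|=r$, and $(t-1)_+\le t^2/4$. Hence $\mathcal C_\beta$ contains $(0,\sqrt{2\beta}\,]$, and $\delta(\mathcal C_\beta)$ is at most the left side of (3.5). Now apply (2.6) and Lemma 1.

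For example, $2\kappa_1^2\ge1.79$ when $\varepsilon\le0.01$, and $2\kappa_1^2\ge1.40$ when $\varepsilon\le0.05$. Chernoff's bound then verifies (3.5) for all $m\ge60$ and all $m\ge200$, respectively.

**4. Theory for a fixed dimension.** When $m$ is small, Lemma 3 is of no help. For small $\varepsilon$ we can instead obtain the function $v$ of Lemma 1 from an obstacle problem.

We use the following classical fact (Kinderlehrer and Stampacchia, 1980). Let $\lambda\ge0$, and let $v$ minimize $\mathcal E_A(v)+\lambda\int v^2$ over $\{v\in H^1:v\ge\phi\}$. Then in the region $x\ne0$, where the obstacle is smooth, $v$ is continuous and

$$4\operatorname{div}(A\nabla v)-\lambda v\le0,\quad\text{with equality on }\{v>\phi\}, \tag{4.1}$$

in the sense of distributions.

**THEOREM 8.** *Fix $m\ge2$ and a density $h$ satisfying* (H.1) *and* (H.2).

(A) *For all sufficiently small $\varepsilon$, $f_0$ is the unique maximizer of $V$ over $\mathcal F$, and hence over every $\mathcal F_\Gamma$.*

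(B) *If $d\le2$ and $d<m$, then $V_\Gamma/V(f_0)\to\infty$ as $\varepsilon\to1$.*

**PROOF.** For (B), note that $T(u_0)$ is bounded if $m\ge3$, by (2.6). If $m=2$, it is $O(\log L)$, by Lemma 6(i). Now use Lemma 6(ii).

Suppose that (A) fails. Then there are $L_n\downarrow1$ and functions $u_n$ in the corresponding classes $\mathcal U_n$, different from the radial minimizers, with $T(u_n)\ge m/\kappa_m(L_n)$. Write $K(\phi)=\bar\kappa\,\mathrm{Id}$, so that $\kappa_m(L_n)\le\bar\kappa$.

Every $u\in\mathcal U_n$ satisfies $\int(u-\phi)^2\le L_n-1$. Rotate so that the first axis is an eigenvector for $\mu_1$, and use lower semicontinuity. This shows that $\liminf\mu_1\ge\bar\kappa$ along any sequence chosen from the $\mathcal U_n$. In particular $\kappa_m(L_n)\to\bar\kappa$. Since $T(u_n)\ge m/\bar\kappa$, it also shows that

$$A_n=\bar\kappa^2K(u_n)^{-2}\to\mathrm{Id}.$$

Let $v_n$ minimize $\mathcal E_{A_n}$ over $\mathcal U_n$. As $\int\phi^2<L_n$, the mass constraint has a Lagrange multiplier $\lambda_n\ge0$, and (4.1) holds for $(A_n,\lambda_n,v_n)$. We may assume that $\lambda_n\to\lambda\in[0,\infty]$.

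If $\lambda<\infty$, passing to the limit in (4.1) gives $4\Delta\phi-\lambda\phi\le0$ for $r>0$. This analytic function is not identically zero. Otherwise, since $C_c^\infty(\mathbb R^m\setminus\{0\})$ is dense in $H^1$, we would have $4\int|\nabla\phi|^2+\lambda\int\phi^2=0$. Its zeros in $(0,\infty)$ are therefore isolated.

So, whether or not $\lambda$ is finite, we can choose a finite union $\mathcal C$ of compact intervals with $\delta(\mathcal C)<\bar\kappa/2$, and numbers $c,\rho>0$, such that for large $n$

$$4\operatorname{div}(A_n\nabla\phi)-\lambda_n\phi\le-c\quad\text{on } N.$$

Here $N$ is the $2\rho$-neighborhood of $\{|x|\in\mathcal C\}$, and $\rho$ is small enough that the closure of $N$ excludes 0.

Put $w_n=v_n-\phi\ge0$. By (4.1), $4\operatorname{div}(A_n\nabla w_n)\ge c$ on $N\cap\{w_n>0\}$. Thus $w_n$ is subharmonic in $N$ after the linear change of variables given by $A_n^{1/2}$. Since $w_n\to0$ in $L^2$, the mean value inequality shows that $w_n\to0$ uniformly on compact subsets of $N$.

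We now use the nondegeneracy argument of Caffarelli (1998). Suppose that $w_n(x_0)>0$ with $|x_0|\in\mathcal C$. Apply the maximum principle to

$$w_n(x)-c|x-x_0|^2/(8\operatorname{tr}A_n)$$

on $\{w_n>0,\ |x-x_0|<\rho\}$. It yields a point at distance $\rho$ from $x_0$ at which $w_n\ge c\rho^2/(8\operatorname{tr}A_n)$. This is impossible for large $n$. Hence $v_n=\phi$ on $\{|x|\in\mathcal C\}$.

For $r\in\mathcal C$, replacing $v_n$ by $v_n\wedge\phi(r)$ on $\{|x|>r\}$ gives a member of $\mathcal U_n$ and does not increase $\mathcal E_{A_n}$. By uniqueness of the minimizer, $v_n\le\phi_{\mathcal C}$. We also have $\mathcal E_{A_n}(v_n)\le\mathcal E_{A_n}(u_n)$, and $\delta(\mathcal C)<\kappa_m(L_n)$ for large $n$. Lemma 1 gives $T(u_n)<m/\kappa_m(L_n)$, a contradiction. $\square$

In particular, for Student errors in any dimension $m\ge k+4$, formula (3.1) holds for every $\Gamma$ once $\varepsilon$ is sufficiently small.
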